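# An Integral Test for Minimum Tracking With Randomized Differences Under Slow Drift of Unknown Speed

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider tracking the minimum point of a time-varying functional on $\mathbf R^d$ from one noisy value per step, when the speed $A$ of the drift is unknown. The functional has an $M$-Lipschitz gradient and satisfies a one-point convexity condition with constant $\mu$. The noise needs only two moments and may be biased and dependent. Neither noise nor drift reacts to the algorithm. For $M\ge2\mu$ and errors below a threshold set by the noise, we determine which nondecreasing functions $\psi(A)$ can bound the worst-case asymptotic $L_p$ estimation error, $p\ge2$, of a single algorithm at all speeds $A\le\bar A$. The criterion contains the integral of $\psi^{-5}$ and is exact up to a factor depending only on $M/\mu$ and $p$. In this regime, knowing only that $A\in[A_*,\bar A]$ multiplies the optimal error by a factor of order $(1+d^{-1}\ln(\bar A/A_*))^{1/5}$.**

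## I. INTRODUCTION

Recursive minimization from noisy function values goes back to Kiefer and Wolfowitz [1]. Randomized versions of their procedure [2]–[5] need only one or two measurements per iteration in any dimension. They also tolerate noise with no useful statistical properties, provided that it is independent of the test perturbations.

Granichin, Gurevich and Vakhitov [6] applied such a procedure to a functional whose minimum point moves. Their main theorem bounds the mean-squared estimation error at every time, and they propose moments of arbitrary order $p$ as a further problem. Later bounds of this kind cover unknown but bounded disturbances [7], networks [8], general constant-gain schemes [9] and stochastic gradients [10]. In such bounds a good step size depends on the speed of the drift, which is seldom known.

Adaptation to the drift has been studied mainly for cumulative criteria. Optimal dynamic regret for a known variation of the losses is obtained in [11], [12], and Wang [13] removes this knowledge by the multiscale method of Wei and Luo [14]. Khodadadian [15] adapts the step size for the cumulative tracking error, using additional unbiased observations of the target. These results do not control the error at a given time. Wilson, Veeravalli and Nedić [16] do control it, but they use gradient samples and adjust their number per step. In pointwise nonparametric estimation, where the observations are not chosen, adaptation costs a logarithm [17], [18].

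We keep the measurement model and the fixed-time estimation error of [6], and ask which dependences of the error on the speed a single algorithm can achieve. For errors below a threshold set by the noise, we give a necessary and sufficient condition up to a constant factor. It is sharp in the dimension, the speed and the noise level, and it applies to every $p\ge2$. We know of no earlier characterization of this kind. In fixed dimension the usual logarithm turns out to be insufficient. In high dimension adaptation costs only a constant over an exponentially wide range of speeds.

The constants in the upper bound depend on the condition number and on $p$, and the noise and drift must not react to the algorithm. The lower bound uses Gaussian noise and a condition number of at least two.

Section II states the problem and Section III describes the algorithm. Section IV gives the conditions and the theorems, Section V gives examples, and the proofs are in the Appendix.

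## II. PROBLEM STATEMENT

Let $\theta_n$ be the minimum point of the functional

$$f(x,n)=E_w\{F(x,w,n)\},\qquad x\in\mathbf R^d,\quad n=0,1,\dots\tag{1}$$

At each time $n\ge1$ an algorithm chooses a point $x_n$ and receives

$$y_n=F(x_n,w_n,n)+v_n,\tag{2}$$

where $w_n$ is distributed as $w$ and $v_n$ is the observation noise. It then outputs an estimate $\hat\theta_n$. Both choices may use all observations received so far and internal random draws. We take $\hat\theta_0=0$.

*The goal* is to keep $\|\hat\theta_n-\theta_n\|$ small at every late time without knowing how fast $\theta_n$ moves. As in [6], only the estimate is judged, and the measurement points carry no cost.

The functions $F(\cdot,\cdot,n)$, which may be random, and the sequences $w_n,v_n$ form the *environment*. Let $\mathcal G_n$ be the $\sigma$-algebra generated by the whole sequence of functions and by $w_i,v_i$ for $i\le n$. We assume that $w_n$ is independent of $\mathcal G_{n-1}$.

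## III. ALGORITHM

The algorithm uses the constants $\mu,M,\sigma,p$ of Section IV. Put

$$\kappa=M/\mu,\qquad U=\sigma^2/\mu^2,\qquad Q=10^4\kappa,\qquad \ell=\lceil p\rceil .$$

There are levels $j=0,\dots,K$. The remaining parameters are a radius $r_0>0$, a large number $N$, and periods $\tau_0>\dots>\tau_K$. The number $N$ and the periods are powers of two. For all $j\ge0$ put $r_j=Q^jr_0$ and $\nu_j=\lceil U/r_j^4\rceil$.

Round $t$ consists of the times $2t-1$ and $2t$. A *probe* $(b,h)$ takes one round: it sets $x_{2t-1}=b$, $x_{2t}=b+h$ and returns $Y=y_{2t}-y_{2t-1}$. Below, $\Delta$ is uniform on the unit sphere and $\varepsilon=\pm1$ is a fair sign. All draws are independent, and each level has its own supply of them.

A *job* of level $j$ starts from a point $x$. With $r=r_j$, $\nu=\nu_j$ and $\beta=r/N$, it has three stages.

1) *Screening.* A test draws one $\Delta$ and makes $N^4d\nu$ probes $(x,\varepsilon\beta\Delta)$ with fresh signs. It is positive if the mean $Z$ of the values $\varepsilon Y/\beta$ satisfies $|Z|>\mu r/(200\sqrt d)$, and negative otherwise. The job makes $m=d+\lceil j/d\rceil$ tests, but it finishes at once, with no proposal, if negative tests outnumber positive ones by $\log_2N$.

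2) *Search.* A run starts from $z=x$ and makes $N^5d^2\nu$ steps

$$z\leftarrow z-\frac{\alpha d}{\beta}\,Y\Delta,\qquad \alpha=\frac1{\mu N^4d^2\nu},\tag{3}$$

each using a probe $(z,\beta\Delta)$ with a fresh $\Delta$. The job makes $2\ell+1$ runs. Among their end points it selects as $z$ the centre of the smallest ball that is centred at an end point and contains $\ell+1$ of them.

3) *Comparison.* A vote makes $N^4\nu$ probes with fresh signs, namely $(x,z-x)$ if $\varepsilon=1$ and $(x,0)$ if $\varepsilon=-1$. It is favourable if the mean of $-2\varepsilon Y$ exceeds $\mu(r^2+\|z-x\|^2)/8$. The job makes $2j+1$ votes and *proposes* $z$ if most are favourable.

At every multiple $t\ge0$ of $\tau_j$, level $j$ starts a job from $\hat\theta_{2t}$. The period of this job consists of rounds $t+1,\dots,t+\tau_j$, and the job is dropped if it has not finished by then. Each round goes to the unfinished job of the highest level, if there is one.

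After round $t$, consider the proposals of the jobs whose periods end at $t$. A proposal $z$ of level $j$ is *admissible* if $j=K$ or $\|z-\hat\theta_{2t-2}\|\le3r_{j+1}$. Let $\hat\theta_{2t}$ be the admissible proposal of the highest level, or $\hat\theta_{2t-2}$ if there is none. Put $\hat\theta_{2t-1}=\hat\theta_{2t-2}$.

Recursion (3) is the procedure of [5], [6] with the spherical perturbations of [19], [20]. The selection of $z$ follows [19], and the stopping rule is a sequential test in the sense of Wald [21]. Running jobs on many scales with priority to the short ones is familiar from [14]. What matters here is that a level which is not needed spends on average only $O(d\nu)$ rounds per job, while a search costs order $d^2\nu$.

## IV. STABILIZATION OF ESTIMATES

Fix $p\ge2$, $M\ge\mu>0$, $\sigma>0$ and $G,H,D_0\ge0$. We assume the following for all $x,w,n$.

**(A)** $\langle\nabla f(x,n),x-\theta_n\rangle\ge\mu\|x-\theta_n\|^2$.

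**(B)** $\nabla F(\cdot,w,n)$ is Lipschitz with constant $M$.

**(C)** $E_w\|\nabla F(\theta_n,w,n)\|^2\le G^2$.

**(D)** For even $n$, the disturbance $\xi_n(x)=F(x,w_n,n)-F(x,w_{n-1},n-1)+v_n-v_{n-1}$ satisfies

$$E\{\xi_n(x)^2\mid\mathcal G_{n-2}\}\le\sigma^2+H^2\|x-\theta_{n-1}\|^2.$$

**(E)** $E\|\theta_n-\theta_{n-1}\|^p\le A^p$ and $E\|\theta_0\|^p\le D_0^p$.

**(F)** The random draws of the algorithm are independent of the environment.

Condition (A) does not imply convexity. Condition (D) merges the assumptions of [6] on the noise and on the change of function values, and it admits any bounded deterministic sequence $v_n$. For $p=2$ our conditions are stronger than those of [6] in two respects: (D) is conditioned on the whole drift, and (F) concerns the future of the environment as well as its past.

**Definition.** The *stabilization level* of an algorithm at speed $A$ is

$$L(A)=\overline{\lim_{n\to\infty}}\ \sup\ (E\|\hat\theta_n-\theta_n\|^p)^{1/p},$$

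where the supremum is over all environments satisfying (A)–(F). A *profile* is a nondecreasing function $\psi:[0,\bar A]\to(0,\infty)$, where $\bar A>0$.

Let $R=\min\{(\sigma/M)^{1/2},\sigma/G,\sigma/H\}$, with $\sigma/0=\infty$. For a profile $\psi$ define

$$J(\psi)=\frac{\sigma^2}{\mu^2}\left[d\int_0^{\bar A}\frac{\mathrm dA}{\psi(A)^5}+\sup_{A\le\bar A}\frac{A}{\psi(A)^5}\Big(d^2+\ln\frac{\psi(A)}{\psi(0)}\Big)\right].\tag{4}$$

**Theorem 4.1.** Assume (A)–(F). There are $N$ and $B$, depending only on $\kappa$ and $p$, for which the algorithm of Section III has the following properties.

(i) Suppose that $r_K\le QR$ and that the periods satisfy

$$2\le\frac{\tau_j}{\tau_{j+1}}\le Q^5,\qquad\frac{(d^2+j)\nu_j}{\tau_j}\le N^{-10},\qquad\sum_{j=0}^K\frac{d\nu_j}{\tau_j}\le N^{-10}.\tag{5}$$

*Then* for all $A\ge0$, $n\ge0$ and $0\le k\le K$,

$$E\|\hat\theta_n-\theta_n\|^p\le B\big[(r_k+A\tau_k)^p+2^{-n/(4\tau_k)}(D_0^p+r_K^p)\big].\tag{6}$$

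(ii) Let $\psi$ be a profile with $\psi(\bar A)\le R$ and $J(\psi)\le1$. *Then* $r_0$, $K$ and the periods can be chosen, independently of $A$, so that

$$L(A)\le B\psi(A)\quad\text{for all }A\in[0,\bar A],$$

and $L(A)\le B\psi(\bar A)A/\bar A$ for all $A>\bar A$.

The condition on $J$ is also necessary.

**Theorem 4.2.** There are absolute constants $c_0\in(0,1]$ and $C_0\ge1$ with the following property. Let $M\ge2\mu$, and let $\psi$ be a profile with $\psi(\bar A)\le c_0(\sigma/\mu)^{1/2}$. Suppose that some algorithm has $L(A)\le\psi(A)$ for all $A\in[0,\bar A]$. *Then* $J(\psi)\le C_0$.

Since $J(c\psi)=c^{-5}J(\psi)$, the two theorems describe the attainable profiles up to a constant factor, in the range of errors that they share. Theorem 4.1 bounds the $p$-th moment of the error although the noise may have only two moments.

The three terms of (4) have different origins. The term $d^2$ is the cost of locating a minimum from noisy values, known in the stationary case [22], [23]. The logarithm is the cost of avoiding false jumps when the drift is slow, as in [17], [18]. The integral is the cost of watching for a drift that may begin at any moment. Displacements of different sizes are revealed efficiently by measurements at different distances, and the shares of time given to these distances sum to at most one.

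## V. EXAMPLES

*A range of speeds.* Let $0<A_*\le\bar A$, and put

$$\Lambda=\ln(\bar A/A_*),\qquad\lambda=(1+\Lambda/d)^{1/5},\qquad\rho(A)=(Ud^2A)^{1/5}.$$

For $\psi(A)=\gamma\rho(\max\{A,A_*\})$, formula (4) gives

$$\gamma^5J(\psi)=\frac{1+\Lambda}{d}+1+\frac{\Lambda}{5d^2}\in[\lambda^5,2\lambda^5].$$

Suppose that $M\ge2\mu$ and $2\lambda\rho(\bar A)\le c_0R$. Apply Theorem 4.1 with $\gamma=2\lambda$, and Theorem 4.2 with $\gamma\le\lambda$. Since $L$ is nondecreasing, we obtain

$$C_0^{-1/5}\lambda\le\inf_{\text{algorithms}}\ \sup_{A_*\le A\le\bar A}\frac{L(A)}{\rho(A)}\le2B\lambda.\tag{7}$$

The case $A_*=\bar A$ shows that $\rho(A)$ is the optimal order for a known speed. So ignorance of the speed costs a bounded factor exactly when $\ln(\bar A/A_*)=O(d)$.

For comparison, the leading terms of the bound in [6] under directed drift are of order $dA/(\alpha\mu)+d\kappa\beta+(\alpha d/\mu)^{1/2}\sigma/\beta$. Even when $\alpha$ and $\beta$ are tuned to $A$, this is of order $(Ud^4A)^{1/5}$ for bounded $\kappa$.

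*A logarithm is not enough.* Fix $d$ and $b\ge0$. For $A\ge A_*$ put $l(A)=1+\ln(A/A_*)$ and

$$\psi(A)^5=\gamma UA\,l(A)\ln^b(1+l(A)),$$

and let $\psi$ be constant on $[0,A_*]$. The supremum in (4) is at most a constant times $1/\gamma$, whatever the range of speeds. The integral term equals

$$\frac d\gamma\Big(\frac1{\ln^b2}+\int_1^{l(\bar A)}\frac{\mathrm dl}{l\ln^b(1+l)}\Big).$$

Within the scope of the two theorems, this profile is therefore attainable with $\gamma$ independent of $\bar A/A_*$ if and only if $b>1$.

*A moving point.* The example of [6] has $F(x,w,n)=\frac12\|x-\theta_n\|^2$, $|v_n|\le1$ and steps of length at most one. We may take $\mu=M=1$, $G=0$, $H=2$ and $\sigma=4$, so that $R=2$. If $\lambda\rho(\bar A)\le1$, one algorithm has asymptotic $L_p$ error at most $2B\lambda(16d^2A)^{1/5}$ for every $A\in[A_*,\bar A]$.

## VI. CONCLUSION

For errors below the noise threshold and $M\ge2\mu$, the functional (4) decides which error bounds one tracking algorithm can guarantee at all speeds, up to a factor depending on $\kappa$ and $p$. The constants in our construction are very large, and we make no claim about its practical performance. The sharp dependence on $\kappa$ and $p$, and the case of noise that reacts to past measurement points, are not settled here.

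## VII. APPENDIX

Constants $C$ depend only on $\kappa$ and $p$, and not on $N$. Constants $B$ may also depend on $N$. Both may change from line to line, and $N$ is taken sufficiently large in terms of $\kappa$ and $p$. The *past* after round $t$ consists of $\mathcal G_{2t}$ and the draws made so far. It determines which job receives the next round. Any event concerning the outcome of a test, run or vote includes its completion within the period.

Integration of (A) and (B) along a segment gives

$$\tfrac\mu2\|x-\theta_n\|^2\le f(x,n)-f(\theta_n,n)\le\tfrac M2\|x-\theta_n\|^2.\tag{8}$$

If $\|\theta_n-\theta^*\|\le\omega$, then (A) at the point $x+\theta_n-\theta^*$, together with (B), gives

$$\langle\nabla f(x,n),x-\theta^*\rangle\ge\mu\|x-\theta^*\|^2-M\omega\|x-\theta^*\|.\tag{9}$$

We use three standard facts about a uniform unit vector $\Delta$.

(S1) The vector $(d/\beta)E\{f(z+\beta\Delta,n)\Delta\}$ is the mean of $\nabla f(\cdot,n)$ over the ball of radius $\beta$ about $z$ [20].

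(S2) $E\langle g,\Delta\rangle^2=\|g\|^2/d$, and $P\{|\langle g,\Delta\rangle|\le\gamma\|g\|/\sqrt d\}\le\gamma$ for $g\ne0$ and $0<\gamma<1$. Indeed, for $d\ge3$ a coordinate of $\Delta$ has density at most $\sqrt{d/(2\pi)}$, and the cases $d=1,2$ are direct.

(S3) If $\varphi$ is odd and $\|\nabla\varphi\|\le c$ on the unit ball, then $E\varphi(\Delta)^2\le2c^2/d$. For $d\ge2$ this follows from the Poincaré inequality on the sphere, whose constant is $1/(d-1)$. For $d=1$ it is immediate.

*Lemma 1.* Consider a job of level $j$ with $r=r_j\le QR$, started from $x$, and condition on the past at its start. Let $\theta^*$ and $\omega$ be determined by this past, with $\|\theta_n-\theta^*\|\le\omega$ throughout the period. Put $e=\|x-\theta^*\|$, and call the job *quiet* if $e+\omega\le5r/Q$.

(a) The job needs at most $4N^6(d^2+j)\nu$ rounds.

(b) $E\{\|z-\theta^*\|^p;\ \text{the search is completed}\}\le C((e+r)/N+\omega)^p$.

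(c) A quiet job uses at most $4N^8d\nu$ rounds in expectation. Given the past at the end of its search, it makes a proposal with probability at most $Q^{-(p+6)j}$.

(d) If $e\ge r$ and $\omega\le e/N$, the probability that the job finishes without a proposal is at most $C/N$.

*Proof.* Part (a) follows by adding the lengths of the stages, since $d^2+j\le dm\le2(d^2+j)$ and $2\ell+1\le N$.

A probe $(b,h)$ in round $t$ returns

$$Y=F(b+h,w_{2t},2t)-F(b,w_{2t},2t)+\xi_{2t}(b).$$

Put $a=r+\|b-\theta^*\|+\omega$. By (B)–(D), the second moment of $Y$, given the past and $h$, is at most

$$3(G+Ma)^2\|h\|^2+M^2\|h\|^4+3(\sigma^2+H^2a^2).$$

Since $r\le QR$, each of $Gr$, $Hr$ and $Mr^2$ is at most $Q^2\sigma$. Also $\sigma^2\le\mu^2\nu r^4$. Hence

$$E\{Y^2\mid\text{past},h\}\le C\mu^2\nu(a+\|h\|)^2(r+\|h\|)^2.\tag{10}$$

By (F), the product of $\xi_{2t}(b)$ with a fresh sign or a fresh $\Delta$ has conditional mean zero.

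*Search.* Let $\delta=z-\theta^*$ before a step of (3), and let $\delta'$ be its value afterwards. By (S1), (B) and (9), the conditional mean of $\langle(d/\beta)Y\Delta,\delta\rangle$ is at least

$$\mu\|\delta\|^2-M(\omega+\beta)\|\delta\|\ge\tfrac\mu2\|\delta\|^2-\tfrac\mu2\kappa^2(\omega+\beta)^2.$$

With (10) this gives

$$\begin{aligned}E\{\|\delta'\|^2\mid\text{past}\}&\le(1-\alpha\mu)\|\delta\|^2+\alpha\mu\kappa^2(\omega+\beta)^2+C\alpha\mu N^{-2}(r+\|\delta\|+\omega)^2\\&\le(1-\alpha\mu/2)\|\delta\|^2+C\alpha\mu(r/N+\omega)^2.\end{aligned}$$

Multiply by the indicator that the step is executed, and iterate over the $N/(\alpha\mu)$ steps of a run. Given the past at the start of the run, its squared final error, taken as zero if the run is not completed, has mean at most $V=C((e+r)/N+\omega)^2$.

Suppose that $\ell+1$ end points lie within $\eta$ of $\theta^*$. Then the selected ball has radius at most $2\eta$ and contains one of them, so $\|z-\theta^*\|\le3\eta$. Thus $\|z-\theta^*\|>3\eta$ requires $\ell+1$ runs with error above $\eta$. This has probability at most $(4V/\eta^2)^{\ell+1}$. Since $2(\ell+1)>p$, integration proves (b).

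*Screening.* Condition on the past at the start of a test, before $\Delta$ is drawn. Let $\mathcal T$ be the set of rounds that the test receives. It consists of the next $N^4d\nu$ rounds of the period left free by higher levels, or of all such rounds if fewer remain. Inside the period only higher levels can change the estimate. Therefore $\mathcal T$ is a function of the past, the environment and the draws of higher levels. By (F), it is independent of $\Delta$.

If the test is completed, let $\bar f$ be the mean of $f(\cdot,2t)$ over $t\in\mathcal T$, and let $g=\nabla\bar f(x)$. Then

$$Z=\langle g,\Delta\rangle+\varphi(\Delta)+Z',\qquad\varphi(\Delta)=\frac{\bar f(x+\beta\Delta)-\bar f(x-\beta\Delta)}{2\beta}-\langle g,\Delta\rangle,$$

where $Z'$ is an average of martingale differences. The function $\varphi$ is odd, and $\|\nabla\varphi\|\le M\beta$ on the unit ball. By (S3) and (10), with $a=r+e+\omega$,

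$$E\{(\varphi(\Delta)+Z')^2;\ \text{the test is completed}\}\le\frac{C\mu^2a^2}{N^2d}.\tag{11}$$

For a quiet job, $a\le2r$ and $\|g\|\le M(e+\omega)\le\mu r/2000$. By (S2), $|\langle g,\Delta\rangle|$ exceeds $\mu r/(400\sqrt d)$ with probability at most $1/25$. By (11), the test is positive with probability at most $1/25+C/N^2\le1/16$.

Under the assumptions of (d), $a\le3e$, and (9) gives $\|g\|\ge\mu e/2$. By (S2), $|\langle g,\Delta\rangle|\le\mu e/(100\sqrt d)$ with probability at most $1/50$. By (11), the test is negative with probability at most $1/50+C/N^2\le1/16$.

Let $S_i$ be the number of positive minus the number of negative results among the first $i$ tests. Let $I_i$ indicate that $i$ tests are completed. For a quiet job $E\{4^{S_i}I_i\}\le2^{-i}$, because $4/16+1/4=1/2$. So the job continues beyond $i$ tests with probability at most $N^22^{-i}$. Its expected number of rounds is at most

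$$2N^2\cdot N^4d\nu+N^22^{-m}\cdot4N^6dm\nu\le4N^8d\nu.$$

Under the assumptions of (d), $4^{-S_i}I_i$ is a nonnegative supermartingale starting from one. Stopping during the screening requires it to reach $N^2$, which has probability at most $N^{-2}$.

*Comparison.* The conditional mean of $-2\varepsilon Y$ in round $t$ is $f(x,2t)-f(z,2t)$. By (10), the martingale part of the statistic of a vote has second moment at most $C\mu^2N^{-4}(a+\|z-x\|)^4$.

For a quiet job, (8) bounds each conditional mean by $M(e+\omega)^2/2\le\mu r^2/16$. A favourable vote then needs a deviation of at least $\mu(r^2+\|z-x\|^2)/16$. This has conditional probability at most $CN^{-4}$, whatever $z$ is.

Under the assumptions of (d), part (b) shows that $\|z-\theta^*\|>e/(20\kappa)$ has probability at most $C/N$. Otherwise, for $N\ge20\kappa$, each conditional mean is at least $0.44\mu e^2$ by (8), while the threshold is at most $0.27\mu e^2$. An unfavourable vote then has conditional probability at most $CN^{-4}$.

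In either case, $j+1$ wrong votes occur with probability at most $(4CN^{-4})^{j+1}\le N^{-1}Q^{-(p+6)j}$. This completes (c) and (d). □

*Lemma 2.* Assume $r_K\le QR$ and (5), and put $e_t=\|\hat\theta_{2t}-\theta_{2t}\|$.

(a) Let $2\le j\le K$ and $t\ge\tau_{j-1}$. Let $s$ be the multiple of $\tau_{j-1}$ with $\tau_{j-1}\le t-s<2\tau_{j-1}$. Then

$$P\{e_t>2r_j\}\le P\{e_s>2r_{j+1}\}+\frac CNP\{e_s>2r_{j-2}\}+CQ^{-(p+1)j}+B\Big(\frac{A\tau_{j-1}}{r_j}\Big)^p.$$

(b) Let $t\ge\tau_K$, and let $s$ be the multiple of $\tau_K$ with $\tau_K\le t-s<2\tau_K$. Then

$$E\{e_t^p;\ e_t>2r_{K+1}\}\le\frac CNEe_s^p+B(r_0+A\tau_K)^p.$$

*Proof.* By (5) and Lemma 1(a), every job needs at most a quarter of its period.

(a) Put $\theta^*=\theta_{2s}$, and let $\omega$ be the maximum of $\|\theta_n-\theta^*\|$ over $2s\le n\le2s+4\tau_{j-1}$. Minkowski's inequality gives $E\omega^p\le(4A\tau_{j-1})^p$. So the event $\omega>r_{j-2}/N$ is covered by the last term of the bound. Condition on the past at $s$, and assume $\omega\le r_{j-2}/N$.

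Write $\tilde e_u=\|\hat\theta_{2u}-\theta^*\|$, so that $\tilde e_s=e_s$. In this part, "job" means a job of level at least $j-1$ started in $[s,t)$. Lemma 1 applies to each of them with the same $\theta^*$ and $\omega$. Every move of the estimate in $(s,t]$ is made by such a job, except for at most one move by a lower level. That move can occur only at $s+\tau_{j-1}$ and has length at most $3r_{j-1}$.

Let $\Omega_1$ be the event that some quiet job makes a proposal. There are at most $2Q^{5i}$ jobs of level $i$, so Lemma 1(c) gives

$$P(\Omega_1)\le\sum_{i\ge j-1}2Q^{5i}Q^{-(p+6)i}\le CQ^{-(p+1)j}.$$

Suppose first that $e_s\le2r_{j-2}$. The job of level $j-1$ started at $s$ is quiet, and the next period of this level ends after $t$. Every job of level at least $j$ started with $\tilde e_u\le4r_{j-1}$ is also quiet. Outside $\Omega_1$, induction on $u$ gives $\tilde e_u\le2r_{j-2}+3r_{j-1}\le4r_{j-1}$ up to time $t$. Hence $e_t\le2r_j$.

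Now suppose that $2r_{j-2}<e_s\le2r_{j+1}$. Call a job *near* if it starts with $\tilde e_u\le3r_{j+1}$. Near jobs of level at least $j+2$ are quiet. Consider three more events.

- $\Omega_2$: a near job of level $j-1$, $j$ or $j+1$ proposes a point farther than $r_j$ from $\theta^*$. There are at most $6Q^{10}$ jobs of these levels, so $P(\Omega_2)\le C/N$ by Lemma 1(b).
- $\Omega_3$: near jobs of level at least $j+2$ use more than half of the rounds in $(s,s+\tau_j]$. By Lemma 1(c) and (5), they use in expectation at most $\tau_j\sum_i4N^8d\nu_i/\tau_i\le4\tau_j/N^2$ of these rounds. So $P(\Omega_3)\le C/N$.
- $\Omega_4$: $e_s\ge r_j$, and the job of level $j$ started at $s$ finishes without a proposal. By Lemma 1(d), $P(\Omega_4)\le C/N$.

Assume that none of the four events occurs. By induction on $u$, all jobs are near, every move made by a job lands within $r_j$ of $\theta^*$, and $\tilde e_u\le2r_{j+1}+3r_{j-1}$. For $u<s+\tau_{j-1}$ we even have $\tilde e_u\le\max\{e_s,r_j\}$.

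We claim that $\tilde e_{s+\tau_j}\le r_j$. If $e_s<r_j$, this follows from the last inequality. Otherwise, level $j+1$ takes at most a quarter of the rounds in $(s,s+\tau_j]$, and the levels above it take at most half. So the job of level $j$ finishes and makes a proposal. The proposal is within $r_j+2r_{j+1}$ of the current estimate, hence admissible. A job therefore moves the estimate at $s+\tau_j$, which proves the claim.

It follows that $e_t\le r_j+3r_{j-1}+\omega\le2r_j$. Averaging over the past proves (a).

(b) Define $\theta^*$ and $\omega$ as before, with $\tau_K$ in place of $\tau_{j-1}$, and condition on the past at $s$. No bound on $\omega$ is assumed now. The job of level $K$ started at $s$ always finishes, and in $(s,t]$ the estimate can move only at $s+\tau_K$.

If this job proposes $z$, then $e_t\le\|z-\theta^*\|+\omega$. If the job is quiet, Lemma 1(b),(c) gives

$$E\{\|z-\theta^*\|^p;\ \text{proposal}\}\le CQ^{-(p+6)K}r_K^p\le Cr_0^p.$$

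If it is not quiet, then $r_K\le Q(e_s+\omega)$, and Lemma 1(b) bounds the same expectation by $C(e_s/N+\omega)^p$.

If the job makes no proposal, then $e_t\le e_s+3r_K+\omega$. When $e_s<r_K$, the event $e_t>2r_{K+1}$ forces $\omega\ge r_K$, so $e_t\le5\omega$. When $e_s\ge r_K$, we have $e_t\le4e_s+\omega$. In that case either $e_s<N\omega$, or the absence of a proposal has probability at most $C/N$ by Lemma 1(d).

Altogether the conditional expectation is at most $(C/N)e_s^p+Cr_0^p+B\omega^p$. Since $E\omega^p\le(4A\tau_K)^p$, part (b) follows. □

*Proof of Theorem 4.1.* (i) The estimate does not move before round $\tau_K$. Lemma 2(b), with $C/N\le1/2$, and induction on $t$ give

$$\sup_tEe_t^p\le B\big(D_0^p+r_K^p+(A\tau_K)^p\big).\tag{12}$$

Fix $k$, and define

$$q_j(t)=\sup_{u\ge t}P\{e_u>2r_j\},\qquad\Phi(t)=\sum_{j=k+2}^Kr_j^pq_j(t)+\sup_{u\ge t}E\{e_u^p;\ e_u>2r_{K+1}\}.$$

The sum may be empty. The function $\Phi$ is nonincreasing, and $\Phi(0)$ obeys a bound of the form (12). Splitting the values of $e_u$ at the points $2r_j$ gives

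$$\sup_{u\ge t}Ee_u^p\le(2r_{k+2})^p+(2Q)^p\Phi(t).\tag{13}$$

The last term of $\Phi(t)$ is at least $r_{K+1}^pq_{K+1}(t)$. Therefore

$$\sum_{j=k+2}^Kr_j^pq_{j+1}(t)\le Q^{-p}\Phi(t),\qquad\sum_{j=k+2}^Kr_j^pq_{j-2}(t)\le C(\Phi(t)+r_k^p).$$

Apply Lemma 2 at times $u\ge t+2\tau_k$, for which all the corresponding times $s$ are at least $t$. The terms $r_j^pQ^{-(p+1)j}=r_0^pQ^{-j}$ and $(A\tau_{j-1})^p$ decrease geometrically in $j$. Using (13) in Lemma 2(b), we obtain

$$\Phi(t+2\tau_k)\le(Q^{-p}+C/N)\Phi(t)+B(r_k+A\tau_k)^p.$$

Fix $N$ so large that the first coefficient is at most $1/2$. Iteration and (13) give (6) for even $n$. For odd $n$, the $L_p$ norm of the error grows by at most $A\le A\tau_k$.

(ii) Take $r_0=\psi(0)$, and let $K$ be the least index with $r_K\ge\psi(\bar A)$. Then $r_K\le QR$. For $0\le j\le K$ put

$$A_j=\sup\{A\le\bar A:\psi(A)\le r_j\},\qquad\gamma_j=UA_j/r_j^5.$$

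The function $r\mapsto r^5/(d^2+\ln(r/r_0))$ increases for $r\ge r_0$. So $J(\psi)\le1$ implies $(d^2+j)\gamma_j\le1$. It also implies

$$\sum_j\gamma_j\le U\int_0^{\bar A}\sum_{j:\,r_j\ge\psi(A)}r_j^{-5}\,\mathrm dA\le2U\int_0^{\bar A}\frac{\mathrm dA}{\psi(A)^5}\le\frac2d.$$

Put $\bar\gamma_j=\max_i2^{-|i-j|}\gamma_i$, which is positive because $A_K=\bar A$. Consecutive terms of this sequence differ by a factor of at most two, and $\sum_j\bar\gamma_j\le6/d$. Also $(d^2+j)\bar\gamma_j\le1$, since $d^2+j\le2^{|i-j|}(d^2+i)$.

Let $\tau_j$ be the least power of two that is at least

$$\frac{12N^{10}Q^4U}{r_j^4\bar\gamma_j}.$$

From $r_j^4\le Q^4U$ we get $\nu_j\le2Q^4U/r_j^4$, so $\nu_j/\tau_j\le\bar\gamma_j/(6N^{10})$. Moreover $Q^4/4\le\tau_j/\tau_{j+1}\le4Q^4$. Thus (5) holds, and $A_j\tau_j\le24N^{10}Q^4r_j$.

For $A\le\bar A$, let $k$ be the least index with $r_k\ge\psi(A)$. Then $A\le A_k$ and $r_k\le Q\psi(A)$, so (6) gives $L(A)\le B\psi(A)$. For $A>\bar A$, use (6) with $k=K$. □

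*Proof of Theorem 4.2.* We use local perturbations of a quadratic, in the spirit of [22], [23]. The inequalities of Pinsker and Assouad are in [24].

Fix a smooth function $\chi:\mathbf R\to[0,1]$ equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. For $r>0$ and $\|\theta\|\le r$ put

$$f_\theta(x)=\frac{3\mu}4\|x\|^2-\frac{3\mu}2\langle\theta,x\rangle\,\chi\Big(\frac{\|x\|}{cr}\Big).$$

The Hessian of $\langle\theta,x\rangle\chi(\|x\|/(cr))$ has operator norm at most $c_\chi/c$, where $c_\chi$ depends only on $\chi$. Take $c=\max\{2,3c_\chi\}$. Then $\mu I\preceq\nabla^2f_\theta\preceq2\mu I$, and the minimum point of $f_\theta$ is $\theta$.

Let $0<A\le\bar A$, $8\psi(A)\le r\le16\psi(\bar A)$ and $T=\lceil r/A\rceil$. Given $n\ge T$ and $\|\theta\|=r$, define an environment as follows. The point $\theta_i$ is zero up to time $n-T$, moves to $\theta$ in $T$ equal steps, and then stays there. We take $F(x,w,i)=f_{\theta_i}(x)$ and independent noise $v_i\sim\mathcal N(0,\sigma^2/4)$.

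Consecutive functions differ by at most $3c\mu r^2/2$, which is at most $\sigma/2$ if $c_0$ is small. So the environment satisfies (A)–(F) at speed $A$. Let $P_\theta$ be the law of the observations and draws up to time $n$. Let $P_0$ be the law for the constant sequence $f_0$. This last environment has speed zero and does not depend on $r$, $A$ or $n$.

For $\theta,\theta'$ each either zero or of norm $r$, the chain rule for the Kullback–Leibler divergence gives

$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac9{2U}\sum_{i=n-T+1}^nE_\theta\{\langle\theta-\theta',x_i\rangle^2;\ \|x_i\|\le cr\}.\tag{14}$$

Since $p\ge2$, for all large $n$ the mean-squared error is at most $2\psi(A)^2\le r^2/32$ under every $P_\theta$, and at most $2\psi(0)^2$ under $P_0$. For the event $\Omega=\{\|\hat\theta_n\|>r/2\}$ and $\|\theta\|=r$, this yields

$$P_\theta(\Omega)\ge7/8,\qquad P_0(\Omega)\le8\psi(0)^2/r^2\le1/8.\tag{15}$$

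*The term $d^2$.* Let $\theta$ be uniform on $\{\pm r/\sqrt d\}^d$. Let $\bar I$ be the mean divergence between $P_\theta$ and the law obtained by reversing one uniformly chosen coordinate of $\theta$. By (14), $\bar I\le18c^2Tr^4/(Ud^2)$. The inequalities of Assouad and Pinsker bound the average mean-squared error from below by $(r^2/2)(1-(\bar I/2)^{1/2})$. Hence $\bar I\ge1$.

Since $r^4\le(16c_0)^4U$, this forces $T>1$ if $c_0$ is small. Consequently

$$T\le2r/A\tag{16}$$

for all the pairs $(A,r)$ considered. Taking $r=8\psi(A)$ gives $UAd^2\le36c^28^5\psi(A)^5$.

*The logarithm.* Keep $r=8\psi(A)$. By (14)–(16) and the data processing inequality for the event $\Omega$,

$$\frac{9c^2r^5}{UA}\ge\mathrm{KL}(P_\theta\|P_0)\ge\frac78\ln\frac{8\psi(A)^2}{\psi(0)^2}-\ln2\ge\ln\frac{\psi(A)}{\psi(0)}.$$

This and the previous bound control the supremum term of $J(\psi)$ by an absolute constant.

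*The integral.* Put $\rho_j=8\cdot2^j\psi(0)$, where $j$ runs from zero to the least index with $2^j\psi(0)\ge\psi(\bar A)$. Then $\rho_j\le16\psi(\bar A)$. Put

$$a_j=\tfrac12\sup\{A\le\bar A:\psi(A)\le2^j\psi(0)\},$$

and omit the indices with $a_j=0$. The construction above applies with $A=a_j$, $r=\rho_j$ and $T_j=\lceil\rho_j/a_j\rceil$. Define

$$\pi_j(i)=E_0\Big\{\frac{\|x_i\|^2}{c^2\rho_j^2};\ \|x_i\|\le c\rho_j\Big\}.$$

All these expectations refer to the same environment, and the radii double. Hence

$$\sum_j\pi_j(i)\le4/3\quad\text{for every }i.\tag{17}$$

By (15) and Pinsker's inequality, $\mathrm{KL}(P_0\|P_\theta)\ge1$ whenever $\|\theta\|=\rho_j$. Average the bound (14) for this divergence over the $d$ coordinate vectors of length $\rho_j$. For all large $n$ this gives

$$\sum_{i=n-T_j+1}^n\pi_j(i)\ge\frac{2Ud}{9c^2\rho_j^4}.$$

Take a late interval of time whose length is a common multiple of the finitely many $T_j$, and split it into blocks of length $T_j$. By (16), the mean of $\pi_j(i)$ over this interval is at least $Uda_j/(9c^2\rho_j^5)$. So (17) gives

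$$Ud\sum_ja_j\rho_j^{-5}\le12c^2.$$

Finally, consider the speeds $A$ for which $j$ is the least index with $\psi(A)\le2^j\psi(0)$. They form a set of measure at most $2a_j$, on which $\psi(A)\ge\rho_j/16$. Therefore

$$Ud\int_0^{\bar A}\frac{\mathrm dA}{\psi(A)^5}\le24\cdot16^5c^2.$$

Thus $J(\psi)$ is bounded by an absolute constant. □

## References

[1] Kiefer J., Wolfowitz J., Stochastic estimation of the maximum of a regression function, *Ann. Math. Statist.*, vol. 23, 1952, pp. 462–466.

[2] Granichin O. N., A stochastic recursive procedure with dependent noises in the observation that uses sample perturbations in the input, *Vestnik Leningrad Univ. Math.*, vol. 22, 1989, pp. 27–31.

[3] Polyak B. T., Tsybakov A. B., Optimal order of accuracy for search algorithms in stochastic optimization, *Problems of Information Transmission*, vol. 26, 1990, pp. 126–133.

[4] Spall J. C., Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, *IEEE Trans. Automat. Contr.*, vol. 37, 1992, pp. 332–341.

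[5] Chen H.-F., Duncan T. E., Pasik-Duncan B., A Kiefer–Wolfowitz algorithm with randomized differences, *IEEE Trans. Automat. Contr.*, vol. 44, 1999, pp. 442–453.

[6] Granichin O., Gurevich L., Vakhitov A., Discrete-time minimum tracking based on stochastic approximation algorithm with randomized differences, *Proc. 48th IEEE Conf. on Decision and Control*, 2009.

[7] Granichin O., Amelina N., Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances, *IEEE Trans. Automat. Contr.*, vol. 60, 2015, pp. 1653–1658.

[8] Granichin O., Erofeeva V., Ivanskiy Y., Jiang Y., Simultaneous perturbation stochastic approximation-based consensus for tracking under unknown-but-bounded disturbances, *IEEE Trans. Automat. Contr.*, vol. 66, 2021, pp. 3710–3717.

[9] Zhu J., Error bounds and applications for stochastic approximation with non-decaying gain, arXiv:2003.07357, 2020.

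[10] Cutler J., Drusvyatskiy D., Harchaoui Z., Stochastic optimization under distributional drift, *J. Mach. Learn. Res.*, vol. 24, 2023.

[11] Besbes O., Gur Y., Zeevi A., Non-stationary stochastic optimization, *Operations Research*, vol. 63, 2015, pp. 1227–1244.

[12] Liu X., Baudry D., Zimmert J., Rebeschini P., Akhavan A., Non-stationary bandit convex optimization: a comprehensive study, arXiv:2506.02980, 2025.

[13] Wang Y., On adaptivity in non-stationary stochastic optimization with bandit feedback, arXiv:2210.05584, 2022.

[14] Wei C.-Y., Luo H., Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach, *Proc. Conf. on Learning Theory*, 2021.

[15] Khodadadian S., Stochastic tracking of drifting affine fixed points, arXiv:2610.25699, 2026.

[16] Wilson C., Veeravalli V., Nedić A., Adaptive sequential stochastic optimization, arXiv:1610.01970, 2016.

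[17] Lepski O. V., On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, vol. 35, 1990, pp. 454–466.

[18] Brown L. D., Low M. G., A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, vol. 24, 1996, pp. 2524–2535.

[19] Nemirovsky A. S., Yudin D. B., *Problem Complexity and Method Efficiency in Optimization.* Wiley; 1983.

[20] Flaxman A. D., Kalai A. T., McMahan H. B., Online convex optimization in the bandit setting: gradient descent without a gradient, *Proc. ACM-SIAM Symp. on Discrete Algorithms*, 2005.

[21] Wald A., *Sequential Analysis.* Wiley; 1947.

[22] Shamir O., On the complexity of bandit and derivative-free stochastic convex optimization, *Proc. Conf. on Learning Theory*, 2013.

[23] Akhavan A., Pontil M., Tsybakov A. B., Exploiting higher order smoothness in derivative-free optimization and continuous bandits, *Advances in Neural Information Processing Systems*, vol. 33, 2020.

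[24] Tsybakov A. B., *Introduction to Nonparametric Estimation.* Springer; 2009.
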